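# SPATIAL CONDITIONAL QUANTILES GIVEN THE REST OF THE FIELD: MINIMAX RATES FASTER THAN THE SMALL BALL RATE

Claude

*Autonomous unpublished manuscript*

We study the conditional quantiles of a strictly stationary field $(Y_i)_{i\in\mathbb Z^N}$ with values in $[0,1]$, given the functional variable $X_i$ formed by all the other sites. The conditional log-density is assumed bounded and Hölder of order $b\le1$ for a metric that gives the weight $e^{-\Phi(j)}$ to the lag $j$, where $\Phi$ grows regularly like a power of $|j|$. We determine the minimax $L^p$ rate, up to a factor $1+o(1)$ in its logarithm. It is faster, by a power, than the rate given by small ball probabilities. When $\Phi$ is a norm, this power is $(2+1/N)^{N/(N+1)}$. A single estimator attains the rate, without knowledge of the metric or of $b$, and with no mixing condition.

*AMS 2020 Subject Classification:* 62M30, 62M40, 62G08, 62C20, 62R10.

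*Key words:* conditional quantile, spatial prediction, functional data, small ball probability, minimax rate, Gibbs field.

## 1. INTRODUCTION

A predictive interval for an unobserved site of a random field is built from conditional quantiles given the other sites. Nonparametric methods for spatial prediction usually retain a fixed number of neighbours, see Biau and Cadre [2], Hallin *et al.* [12] and Truquet [19]. Even then the dimension is a serious obstacle, which led Gao *et al.* [9] to additive approximations. Unless the field is Markov, no fixed neighbourhood is sufficient. The natural covariate is then the whole surrounding configuration, which is a functional variable.

For functional covariates, rates are expressed through the small ball probability $\phi_x(h)=P(d(X,x)<h)$, see Ferraty and Vieu [7]. For mixing fields observed at $\widehat n$ sites, Dabo-Niang, Kaid and Laksaci [6] give a bound on the $L^p$ error of a kernel conditional quantile estimate. For a Hölder exponent $b$, and apart from a term due to smoothing in the response, its order is

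$$h^b+\big(\widehat n\,\phi_x(h)\big)^{-1/2}.\tag{1}$$

Related results are in Hong and Linton [13] for infinitely many weighted lags, and in Bouka [3] for spatial nearest neighbours. For independent pairs, rates of this type are known to be minimax in several models (Mas [17], Chagny and Roche [5]).

We show that (1) is not the minimax rate when the covariate is the rest of the field. We consider fields with values in $[0,1]$ whose conditional log-density is bounded and $b$-Hölder, $b\le 1$, for a metric with weights $e^{-\Phi(j)}$ of regular exponential, stretched exponential or Gaussian type. Put

$$S(t)=\sum_{j\in\mathbb Z^N}\big(t-\Phi(j)\big)_+,\qquad 
\Gamma(t)=\max_{Q\subset\mathbb Z^N\text{ finite}}\ \sum_{j\in Q}\Big(t-\max_{i\in Q}\Phi(i-j)\Big)_+ .\tag{2}$$

The smallest value of (1) is $e^{-(1+o(1))bs_n}$, where $S(s_n)=\log\widehat n$. We prove that the minimax risk is $e^{-(1+o(1))bt_n}$, where $\Gamma(t_n)=\log\widehat n$, and that $\liminf t_n/s_n>1$. When $\Phi$ is a norm, $t_n/s_n\to(2+1/N)^{N/(N+1)}$. For example, if $N=1$ and $\Phi(j)=|j|$, the exponent $b\sqrt{\log\widehat n}$ becomes $b\sqrt{3\log \widehat n}$.

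The exponent is the same at a fixed configuration, uniformly over all configurations, and for the prediction of a missing interior site. Our estimator needs no choice of semi-metric or bandwidth, and the field need not be mixing or ergodic. Polynomial weights and exogenous functional covariates are not covered. The dependence hypotheses of [6] do not hold for our covariate, so (1) serves as a benchmark. Proposition 1 shows that local averaging cannot beat this benchmark, even with noise-free responses.

The gain comes from the fact that spatial conditioning has no preferred direction. An interaction among the sites of a set $Q$ enters the conditional law at every site of $Q$. Its sensitivity to the value at $j$ is therefore limited by the site of $Q$ that is farthest from $j$. This explains the inner maximum in (2).

Such compatibility constraints are classical (Brook [4], Besag [1], Georgii [10]). In fixed dimension, low-order interactions are known to improve rates (Stone [18]). The closest result we know is that of Vandermeulen *et al.* [20]: from independent copies of a finite Markov field with a positive Lipschitz density, this density is estimated at a rate governed by the largest clique. For finite alphabets, see Yu and Verdú [22] on two-sided modelling, and Lerasle and Takahashi [15] on infinite range. In our setting no exact clique factorization is available and the number of relevant sites grows. Constants that are exponential in this number can destroy the approximation error. We avoid them by grouping the sites into a bounded number of boxes.

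Several ingredients are borrowed. Regrouping interactions goes back to Kozlov [14], and conditioning on the complement of separated blocks to the coding method of [1]. Our inverse weighting is related to marginal integration [16] and to interaction screening [21]. Commuting smoothers were used for structural adaptation by Goldenshluger and Lepski [11].

Section 2 presents the model and the estimator, and Section 3 the hypotheses. Section 4 contains the upper bound, the lower bound and the comparison with (1). The lemmas are proved in Section 5.

## 2. THE MODEL

Let $Y=(Y_i)_{i\in\mathbb Z^N}$, $N\ge1$, be a strictly stationary field with law $P$ on $\Omega=[0,1]^{\mathbb Z^N}$. It is observed on $I_n=\prod_{k\le N}\{1,\dots,n_k\}$, and $\widehat n=n_1\cdots n_N$. Limits are taken as $\min n_k\to\infty$, with the ratios $n_k/n_{k'}$ bounded. We write $|j|$ for the maximum norm of a site and $|A|$ for the cardinality of a set.

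The covariate is $X_i=(Y_{i+j})_{j\ne0}$, with values in $\mathcal F=[0,1]^{\mathbb Z^N\setminus\{0\}}$. For some $r\in[1,\infty]$, this space carries the metric

$$d(x,x')=\big\|\big(w_j|x_j-x'_j|\big)_{j\neq0}\big\|_{\ell^r},\qquad w_j=e^{-\Phi(j)}.$$

Let $f^x$, $F^x$ and $q_\alpha(x)$ be the conditional density, distribution function and $\alpha$-quantile of $Y_0$ given $X_0=x$.

We write $\omega=(y,x)\in\Omega$ with $y=\omega_0$, and $f(\omega)=f^x(y)$. The shift is $\theta_i\omega=(\omega_{i+j})_j$, so that $\theta_iY=(Y_i,X_i)$. Let $\lambda$ be the product Lebesgue measure on $\Omega$. For $A\subset\mathbb Z^N$, the operator $M_A$ integrates out the coordinates in $A$ with respect to Lebesgue measure, and $D_A=\mathrm{Id}-M_A$. These operators commute. We write $M_i$, $D_i$ when $A=\{i\}$. We shall estimate

$$g=D_0\log f,\qquad\text{for which}\qquad f=e^g/M_0e^g .$$

For a finite set $A=\{j_1,j_2,\dots\}$, enumerated with $j_1=0$ if $0\in A$, and a bounded function $\psi$, put

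$$G_A[\psi]=\sum_{a=1}^{|A|}M_{\{j_1,\dots,j_{a-1}\}}(\psi\circ\theta_{j_a}),\qquad 
\pi_A[\psi]=\frac{e^{G_A[\psi]}}{M_Ae^{G_A[\psi]}} .$$

**Grids.** Let $\ell=\log\widehat n$ and $u=\log\ell$, with $n$ large. Let $B$ be the largest cube of sites centred at $0$ with $|B|\le\ell/u^2$, and set

$$T=\widehat n\,e^{-\ell/u},\qquad J=\lfloor u\rfloor,\qquad\tau=\lceil2\ell\rceil .$$

A *grid* is a family $k=(k_j)_{j\in B}$ with $k_j\in\{1,2,4,\dots\}$. It divides $\Omega$ into *cells*, by cutting coordinate $j$ into $k_j$ equal intervals. It is *admissible* if $\prod_jk_j\le T$. Let $\mathcal C$ be the set of all cells of all admissible grids, and let $\langle\psi\rangle_c$ be the $\lambda$-mean of $\psi$ on $c$. Let $\mathcal S$ be the set of sums $\psi_1+\dots+\psi_J$, where each $\psi_a$ satisfies $M_0\psi_a=0$ and is constant on the cells of some admissible grid, which may depend on $a$.

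**The estimator.** Choose disjoint sets of sites $I^{(0)},\dots,I^{(\tau)}$, each of size $m=\lceil\widehat n/\ell^2\rceil$, such that the cubes $i+B+B$ around all these sites are disjoint and contained in $I_n$. This is possible for large $n$. If one site of $I_n$ is missing, the cubes are chosen to avoid it.

The initial grid has $k_j=2^{\lceil\ell^{1/4}\rceil}$ for $|j|\le\ell^{1/(2N)}$, and $k_j=1$ otherwise. It is admissible for large $n$. Let $\mathcal N(\omega)$ count the $i\in I^{(0)}$ for which $\theta_iY$ lies in the same cell of this grid as $\omega$, and put
$$\widehat g_0=D_0\log\max(\mathcal N,1).$$
For $\nu=1,\dots,\tau$ and $c\in\mathcal C$, put $K_c=D_0\mathbf 1_c/\lambda(c)$ and

$$z_\nu(c)=\langle\widehat g_{\nu-1}\rangle_c+\frac1m\sum_{i\in I^{(\nu)}}\frac{K_c}{\pi_B[\widehat g_{\nu-1}]}(\theta_iY).\tag{3}$$

Let $\widehat g_\nu$ minimize $\max_{c\in\mathcal C}|z_\nu(c)-\langle\psi\rangle_c|$ over $\psi\in\mathcal S$. This amounts to finitely many linear programs, so a measurable minimizer exists. Given $\widehat g_{\nu-1}$, the $i$th term of (3) involves only the sites of $i+B+B$.

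Finally, put $\widehat g=\widehat g_\tau$ and $\widehat f=e^{\widehat g}/M_0e^{\widehat g}$. The estimate $\widehat q_\alpha(x)$ is the $\alpha$-quantile of the density $\widehat f(\cdot,x)$.

## 3. HYPOTHESES

Below, $\|\cdot\|$ is the supremum norm of a function. The letter $C$ denotes positive constants that do not depend on $n$ or on the law $P$ within the class considered.

### 3.1. Nonparametric model conditions

Let $L>0$ and $0<b\le1$.

$H_1$: $|\log f^x(y)|\le L$ for all $x\in\mathcal F$ and $y\in[0,1]$.

$H_2$: $|\log f^x(y)-\log f^{x'}(y')|\le L\big(|y-y'|^b+d(x,x')^b\big)$ for all $x,x',y,y'$.

We denote by $\mathcal P=\mathcal P(\Phi,r,b,L)$ the class of strictly stationary laws that satisfy $H_1$ and $H_2$.

### 3.2. Dependency conditions

Dependence is restricted only through the weights of the metric.

$H_3$: $\Phi$ is even, and there are $\gamma>0$ and $C_0\geq 1$ such that $C_0^{-1}|j|^\gamma\le\Phi(j)\le C_0|j|^\gamma$ for all $j$. Moreover, $\Phi(j')/\Phi(j)\to1$ when $|j|\to\infty$ and $|j'-j|/|j|\to0$.

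Every positive power of a norm satisfies $H_3$. Under these hypotheses $f$ is continuous for the product topology. Lemma 1 shows that $P$ has full support, so $P$ determines $q_\alpha(x)$ at every $x$.

*Remark* 1. Write $\Phi_Q(j)=\max_{i\in Q}\Phi(i-j)$, and let $t>0$. The sum defining $\Gamma(t)$ is invariant under translation of $Q$. It does not decrease when the sites with $\Phi_Q(j)\ge t$ are deleted. Hence the maximum is attained on a set $Q\ni0$ on which $\Phi_Q<t$.

The functions $\Gamma\le S$ are convex and strictly increasing, and they vanish at $0$. Both have order $t^{1+N/\gamma}$ as $t\to\infty$. Indeed $|\{\Phi\le t\}|=O(t^{N/\gamma})$, and for a lower bound one takes for $Q$ a cube whose side is a small multiple of $t^{1/\gamma}$. The solutions of $S(s_n)=\Gamma(t_n)=\ell$ therefore satisfy

$$s_n\asymp t_n\asymp\ell^{\gamma/(N+\gamma)}.\tag{4}$$

## 4. MAIN RESULTS

### 4.1. Convergence in $L^p$

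**THEOREM 1.** *Under $H_3$, for all $r\in[1,\infty]$, $b\in(0,1]$, $L>0$ and $p\in[1,\infty)$, the estimator of Section 2 satisfies*

$$\sup_{P\in\mathcal P}\Big(E\sup_{x\in\mathcal F,\ 0<\alpha<1}|\widehat q_\alpha(x)-q_\alpha(x)|^p\Big)^{1/p}\le e^{-(1+o(1))\,b\,t_n}.$$

Put $g_i=g\circ\theta_i$, $a_n=\min_{\psi\in\mathcal S}\|g-\psi\|$ and $\varepsilon_n=e^{-\ell/(4u)}$. The proof uses three lemmas, in which $H_3$ holds, $P\in\mathcal P$, and "$n$ large" is uniform in $P$. The first is a form of Brook's formula [4].

**LEMMA 1.** *For every finite $A$, the conditional law of $(Y_j)_{j\in A}$ given the other sites has the density $\pi_A[g]$, which lies between $e^{-L|A|}$ and $e^{L|A|}$. Moreover, $D_iG_A[g]=g_i$ on $\Omega$ for every $i\in A$.*

**LEMMA 2.** *For every $\eta\in(0,1/3)$ and $n$ large, $a_n\le e^{-b(1-3\eta)t_n}$.*

**LEMMA 3.** *For $n$ large, with probability at least $1-e^{-\ell^2}$,*
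$$\|\widehat g-g\|\le15\,\ell^2(a_n+\varepsilon_n).$$

To deduce the theorem, note that $\|\log\widehat f-\log f\|\le2\|\widehat g-g\|$. If $\widehat F^x$ is the distribution function of $\widehat f(\cdot,x)$, then

$$e^{-L}|\widehat q_\alpha(x)-q_\alpha(x)|\le\big|F^x(\widehat q_\alpha(x))-\widehat F^x(\widehat q_\alpha(x))\big|\le e^{2\|\widehat g-g\|}-1 .$$

The error never exceeds $1$, so the risk is at most $C\ell^2(a_n+\varepsilon_n)+e^{-\ell^2/p}$. By (4), $\log\ell=o(t_n)$ and $t_n=o(\ell/u)$. Since $\eta$ is arbitrary, Theorem 1 follows. $\square$

### 4.2. Optimality

**THEOREM 2.** *Under the hypotheses of Theorem 1, fix $\alpha\in(0,1)$, $x\in\mathcal F$ and any sites $i_n\in I_n$. Then both*

$$\inf_\Theta\sup_{P\in\mathcal P}E|\Theta-q_\alpha(x)|\qquad\text{and}\qquad\inf_\Theta\sup_{P\in\mathcal P}E|\Theta-q_\alpha(X_{i_n})|$$

*are at least $e^{-(1+o(1))bt_n}$. The infima are over all measurable functions of $(Y_i)_{i\in I_n}$.*

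Fix $\eta\in(0,1)$ and put $t=t_n$. Let $Q\ni0$ be a maximizing set as in Remark 1, and let $Q'=Q\setminus\{0\}$. Then $\ell/t\le|Q|\le Ct^{N/\gamma}$, and in particular $|Q|\to\infty$. Put

$$\delta=e^{-b(1+2\eta)t},\qquad\delta'=\tfrac12\alpha(1-\alpha)\delta,\qquad k_j=\big\lceil e^{(1+\eta)t-\Phi_Q(j)}\big\rceil\quad(j\in Q').$$

We have $k_j\ge e^{\eta t}$ and $\sum_{j\in Q'}\log k_j\ge\ell-t+\eta t(|Q|-1)$. Hence, for $n$ large,

$$\prod_{j\in Q'}k_j\ge\widehat n\,e^{L|Q|}.\tag{5}$$

Let $\zeta(z)$ be $|Q|^2\sin2\pi z$ truncated to $[-1,1]$. Given real shifts $(\beta_j)_{j\in Q'}$, define a label and an oscillating factor by

$$c(x')=\big(\lfloor k_jx'_j+\beta_j\rfloor\big)_{j\in Q'},\qquad Z(x')=\prod_{j\in Q'}\zeta(k_jx'_j+\beta_j).$$

By Lemma 1 and (5), each value of $c(X_i)$ has conditional probability at most $1/\widehat n$ given the sites outside $i+Q$, under every law in $\mathcal P$.

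**LEMMA 4.** *For $n$ large, for all shifts and every family $\sigma=(\sigma_c)$ in $[-1,1]$ indexed by the labels, there is $P_\sigma\in\mathcal P$, with $P_0=\lambda$, such that:*

(i) *$q_\alpha(x')=\alpha+\delta'\big(\sigma_{c(x')}Z(x')+o(1)\big)$, uniformly in $x'$, $\sigma$ and the shifts;*

(ii) *for every finite $A$, the Kullback divergence of the law of $(Y_i)_{i\in A}$ from Lebesgue measure is at most $C|A|\,|Q|^2\delta^2E_\sigma\sigma^2_{c(X_0)}$.*

*Fixed configuration.* Take $\beta_j=1/4-k_jx_j$, so that $Z(x)=1$. Compare $\sigma=0$ with the indicator of the label $c(x)$. By (ii), the divergence between the two laws of the observations is at most $C|Q|^2\delta^2\to0$. Their total variation distance thus tends to $0$. By (i), the two values of $q_\alpha(x)$ differ by $\delta'(1+o(1))$. So the two risks of any $\Theta$ add up to at least $\delta'(1-o(1))$.

*Observed configuration.* Translate $I_n$ so that $i_n=0$. Take $\beta_j=0$, and draw the $\sigma_c$ as independent uniform signs. Expectations now include this prior. Let $\xi$ be $(\Theta-\alpha)/\delta'$ truncated to $[-1,1]$, and let $A=I_n+(I_n\cup Q)$. Then $|A|\le C\widehat n$. For $i\in I_n$, the variables $\xi(\theta_iY)$, $c(X_i)$ and $Z(X_i)$ are functions of $Y_A=(Y_j)_{j\in A}$.

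Put $\bar\sigma_c=E(\sigma_c\mid Y_A)$, and let $\mathcal I$ denote mutual information. It is at most the average divergence from any fixed law. Pinsker's inequality, the independence of the signs and (ii) therefore give

$$E\sum_c\bar\sigma_c^2\le2\sum_c\mathcal I(\sigma_c;Y_A)\le2\,\mathcal I(\sigma;Y_A)\le C\widehat n|Q|^2\delta^2 .$$

Let $N_c$ count the $i\in I_n$ with $c(X_i)=c$. A translate of $Q$ meets at most $|Q|^2$ translates. Two disjoint translates carry the same label with probability at most $1/\widehat n$. Hence $E\sum_cN_c^2\le2\widehat n|Q|^2$. By stationarity and the Cauchy–Schwarz inequality,

$$\big|E\,\xi\,\sigma_{c(X_0)}Z(X_0)\big|=\frac1{\widehat n}\Big|\sum_{i\in I_n}E\,\xi(\theta_iY)\,\bar\sigma_{c(X_i)}Z(X_i)\Big|\le\frac1{\widehat n}E\sum_cN_c|\bar\sigma_c|\le C|Q|^2\delta\to0 .$$

The set $\{|\zeta|<1\}$ occupies at most a fraction $|Q|^{-2}$ of each period, so $EZ(X_0)^2\ge1-e^L/|Q|\to1$. It follows that

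$$E|\xi-\sigma_{c(X_0)}Z(X_0)|\ge EZ(X_0)^2-E\,\xi\,\sigma_{c(X_0)}Z(X_0)\to1 .$$

Truncation does not increase the distance to a point of $[-1,1]$. By (i), the average risk of $\Theta$ is thus at least $\delta'(1-o(1))$. Since $\eta$ is arbitrary, Theorem 2 follows. $\square$

**COROLLARY 1.** *Under the hypotheses of Theorem 2, the minimax $L^p$ risk for $q_\alpha(x)$ is $e^{-(1+o(1))bt_n}$. Suppose that the site $i=i_n$ is missing and lies at distance more than $\ell$ from the complement of $I_n$. Then the same formula gives the minimax $L^p$ norm of the conditional coverage error*
$$P(Y_i\le\Theta\mid X_i)-\alpha$$
*over all predictive bounds $\Theta$ computed from the other observations. It is attained by $\Theta=\widehat q_\alpha(X_i)$.*

Indeed, $\widehat q_\alpha(x)$ depends only on the coordinates of $x$ in $B$, so $\widehat q_\alpha(X_i)$ is observable. We may assume $\Theta\in[0,1]$. The coverage error is then $F^{X_i}(\Theta)-\alpha$, which is within a factor $e^{L}$ of $\Theta-q_\alpha(X_i)$.

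### 4.3. Comparison with the small ball rate

**THEOREM 3.** *Assume $H_3$.*

(i) *For all $P\in\mathcal P$ and $x\in\mathcal F$, the infimum of* (1) *over $h>0$ is $e^{-(1+o(1))bs_n}$.*

(ii) *$\liminf t_n/s_n>1$.*

(iii) *Let $\Phi(j)=|j|_*^\gamma$, where $|\cdot|_*$ is a norm on $\mathbb R^N$ whose unit ball has volume $v$. Then*

$$s_n\sim\Big(\frac{(N+\gamma)\log\widehat n}{\gamma v}\Big)^{\gamma/(N+\gamma)},\qquad\frac{t_n}{s_n}\to\kappa^{-\gamma/(N+\gamma)},$$

*where*

$$\kappa=\max_{0\le\rho\le1}\kappa(\rho),\qquad\kappa(\rho)=(N+\gamma)\int_0^1\min\big(\rho,(z-\rho)_+\big)^Nz^{\gamma-1}\,dz .$$

*For $\gamma=1$, the limit of $t_n/s_n$ is $(2+1/N)^{N/(N+1)}$.*

For $\eta\in(0,1)$ and $t$ large, Remark 1 gives

$$S((1+\eta)t)\le S(t)+\eta t\,|\{\Phi\le2t\}|\le(1+C\eta)S(t),\tag{6}$$

with $C$ independent of $\eta$. Let $V_t=\{j\ne0:\Phi(j)<t\}$.

**LEMMA 5.** *As $t\to\infty$, uniformly in $P\in\mathcal P$ and $x$,*
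$$e^{-(1+o(1))S(t)}\le\phi_x(e^{-t})\le P\big(w_j|Y_j-x_j|<e^{-t}\text{ for all }j\in V_t\big)\le e^{-(1+o(1))S(t)} .$$

*Proof of* (i). We use Lemma 5 and the convexity of $S$. At $h=e^{-(1-\eta)s_n}$, the second term of (1) is at most $\widehat n^{-\eta/3}=o(h^b)$. For $h\le e^{-(1+\eta)s_n}$ it exceeds $1$. For larger $h$, the first term is at least $e^{-b(1+\eta)s_n}$.

*Proof of* (ii). For a finite set $Q$, put $Q_z=\{j\in Q:\Phi_Q(j)\le z\}$. Then

$$\sum_{j\in Q}(t-\Phi_Q(j))_+=\int_0^t|Q_z|\,dz,\qquad S(t)=\int_0^t|\{\Phi\le z\}|\,dz,\qquad Q_z-Q\subset\{\Phi\le z\}.\tag{7}$$

If $Q_z\neq\emptyset$, then $|Q_z-Q|\ge|Q_z|+|Q|-1\ge2|Q_z|-1$. Hence $\Gamma(t)\le(S(t)+t)/2$. By (6), $\Gamma((1+\eta)s_n)<\ell$ for a small fixed $\eta$ and $n$ large. Thus $t_n>(1+\eta)s_n$.

*Proof of* (iii). Put $t=R^\gamma$. Counting lattice points in (7) gives
$$S(t)\sim \frac{v\gamma}{N+\gamma} R^{N+\gamma}.$$
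Write $|Q|=v(\rho R)^N$, and replace every site by the unit cube centred at it. If $Q_{(zR)^\gamma}$ is not empty, the inclusion in (7) and the Brunn–Minkowski inequality give

$$|Q_{(zR)^\gamma}|^{1/N}+|Q|^{1/N}\le v^{1/N}(zR+C).$$

Therefore $|Q_{(zR)^\gamma}|\le vR^N\min\big(\rho,(z+C/R-\rho)_+\big)^N$. Inserting this in (7) yields $\Gamma(t)\le(\kappa+o(1))S(t)$.

Conversely, let $Q$ be the lattice ball of radius $\rho R$. For $z\ge\rho$, the set $Q_{(zR)^\gamma}$ contains the lattice ball of radius $R\min(\rho,z-\rho)$. Hence $\Gamma(t)\sim\kappa S(t)$, which gives both asymptotic formulas.

For $\gamma=1$, the function $\kappa(\rho)$ decreases on $[1/2,1]$. On $[0,1/2]$ it equals $\rho^N(N+1-(2N+1)\rho)$. Its maximum is reached at $\rho=N/(2N+1)$ and equals $(N/(2N+1))^N$. $\square$

The next result shows that the optimal rate cannot be reached by averaging the quantiles at the sampled configurations.

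**PROPOSITION 1.** *Assume $H_3$, fix $\alpha\in(0,1)$, and let $\mathbf 0$ be the zero configuration. There is $P\in\mathcal P$ such that, for every $\eta>0$, with probability tending to one,*
$$\min_{i\in I_n}q_\alpha(X_i)-q_\alpha(\mathbf 0)\ge e^{-(1+\eta)bs_n}.$$
*Every convex combination of the true quantiles $q_\alpha(X_i)$, $i\in I_n$, thus has at least this error, however its weights are chosen.*

## 5. APPENDIX

We use two known results. The first is due to Freedman [8]. The second is contained in Georgii [10, Theorem 4.23 and Corollary 5.16].

**LEMMA 6.** *Let $\Sigma$ be a sum of martingale differences bounded by $\beta$, whose conditional variances add up to at most $v$. Then $P(|\Sigma|>z)\le2\exp\big(-z^2/(2v+2\beta z)\big)$ for $z>0$.*

**LEMMA 7.** *Let $(U_A)$ be a translation invariant family of continuous functions on $\Omega$, indexed by the finite sets of sites. Suppose that $U_A$ depends only on the coordinates in $A$ and that $\sum_{A\ni0}\|U_A\|<\infty$. Then there is a strictly stationary field with $f=e^V/M_0e^V$, where $V=\sum_{A\ni0}U_A$.*

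*Proof of Lemma* 1. Let $P^A$ be the law obtained from $P$ by replacing the coordinates in $A$ with independent uniform variables. By stationarity, $dP/dP^{\{i\}}=f\circ\theta_i\in[e^{-L},e^L]$. Replacing coordinates preserves inequalities between measures, so
$$e^{-L}P^{A\cup\{i\}}\le P^A\le e^LP^{A\cup\{i\}}.$$
By induction, $\pi=dP/dP^A$ exists and lies between $e^{-L|A|}$ and $e^{L|A|}$. It is the required conditional density, and $M_A\pi=1$. In particular $P$ and $P^A$ have full support.

For $i\in A$ we have $dP^{\{i\}}/dP^A=M_i\pi$. Hence $f\circ\theta_i=\pi/M_i\pi$ and $D_i\log\pi=g_i$, $P^A$-almost everywhere. The telescoping identity

$$D_A=\sum_{a=1}^{|A|}M_{\{j_1,\dots,j_{a-1}\}}D_{j_a}\tag{8}$$

gives $D_A\log\pi=G_A[g]$, so that $\pi=\pi_A[g]$ almost everywhere. Since $D_iD_A=D_i$, we also get $D_iG_A[g]=g_i$ almost everywhere. By continuity, this identity and the bounds on $\pi_A[g]$ hold everywhere. $\square$

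*Proof of Lemma* 2. Let $[\psi]_j$ be the $b$-Hölder constant of $\psi$ in the coordinate $j$, taken uniformly in the other coordinates. An operator $M_A$ does not increase it, and $D_A$ at most doubles it. By $H_2$,

$$[g_i]_j\le2Le^{-b\Phi(i-j)}\qquad\text{for all }i,j.\tag{9}$$

Put $t=(1-\eta)t_n$, $R=\lceil(C_0t)^{1/\gamma}\rceil$ and $A=\{j:|j|\le R\}$. By (4), $A\subset B$ for $n$ large. Outside $A$ we have $\Phi\ge t$, so

$$\|g-M_{A^c}g\|\le\sum_{j\notin A}[g]_j\le2Le^{-b(1-\eta)t}\sum_je^{-b\eta\Phi(j)}\le Ce^{-b(1-\eta)t}.\tag{10}$$

*Division into boxes.* There is $\vartheta>0$ such that, for $n$ large, $|\Phi(j)-\Phi(j')|\le\eta t$ whenever $|j|\le2R$ and $|j-j'|\le\vartheta R$. To see this, fix $\epsilon>0$ with $C_0(2\epsilon R)^\gamma\le\eta t$ for $n$ large. If $|j|\le\epsilon R$ and $\vartheta\le\epsilon$, both values lie in $[0,\eta t]$. If $|j|>\epsilon R$, use $\Phi(j)\le Ct$ and the last part of $H_3$.

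We can therefore partition $A$ into boxes $A_1,\dots,A_K$, with $K$ bounded independently of $n$, so that

$$|\Phi(i-j)-\Phi(i'-j)|\le\eta t\qquad\text{for }j\in A\text{ and }i,i'\text{ in the same box}.\tag{11}$$

Expanding $\mathrm{Id}=\prod_a(M_{A_a}+D_{A_a})$ gives

$$M_{A^c}g=\sum_Qg_Q,\qquad g_Q=M_{Q^c}\prod_{a:\,A_a\subset Q}D_{A_a}\,g,$$

where $Q$ runs over the unions of boxes. The function $g_Q$ depends only on the coordinates in $Q$, and $M_0g_Q=0$. In particular $g_\emptyset=0$.

*Smoothness of $g_Q$.* Fix $j\in Q$. Let $A_a\subset Q$ be the box containing a site at which the maximum $\Phi_Q(j)$ is attained. Lemma 1 and (8) give

$$D_{A_a}g=D_{A_a}D_0G_A[g]=D_0D_{A_a}G_A[g]=D_0G_{A_a}[g].$$

The function $G_{A_a}[g]$ is a sum of partial averages of the $g_i$, $i\in A_a$. By (9) and (11),

$$[g_Q]_j\le2^{K+1}L\,|A|\,e^{-b(\Phi_Q(j)-\eta t)}.$$

*Discretization.* For $j\in Q$, let $k_j$ be the least power of $2$ that is at least $\exp\big((t-\Phi_Q(j))_+\big)$. Put $k_j=1$ elsewhere. By the convexity of $\Gamma$, for $n$ large,

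$$\sum_j\log k_j\le\Gamma(t)+|A|\le(1-\eta)\ell+|B|\le\log T,$$

so this grid is admissible. Let $\Pi_k$ replace a function by its means on the cells. Then $M_0\Pi_kg_Q=0$, and

$$\|g_Q-\Pi_kg_Q\|\le\sum_{j\in Q}[g_Q]_j\,k_j^{-b}\le C|A|^2e^{-b(1-\eta)t}.$$

For $n$ large there are at most $2^K\le J$ sets $Q$, so the sum of these approximations belongs to $\mathcal S$. With (10), we obtain $a_n\le C\ell^2e^{-b(1-\eta)^2t_n}$. The lemma follows from (4). $\square$

*Proof of Lemma* 3. We establish a deviation bound, apply it to the initial estimate, and then show that each step contracts the error.

*Deviation bound.* Fix $\nu$ and write $I^{(\nu)}=\{i_1,\dots,i_m\}$. Let $\mathcal A_0$ be generated by the sites outside $I^{(\nu)}+B$. Let $\mathcal A_a$ be generated by these and by the sites of $i_1+B,\dots,i_a+B$. Then $\mathcal A_{a-1}$ involves no site of $i_a+B$, and all the earlier estimates are $\mathcal A_0$-measurable.

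Let $W$ be an $\mathcal A_0$-measurable random function of the coordinates in $B+B$, with $\|W\|\le e^{L|B|+1}$. For $c\in\mathcal C$, put
$$\xi_a=(\mathbf 1_cW)(\theta_{i_a}Y)/\lambda(c).$$
This variable is $\mathcal A_a$-measurable, because the cubes $i_a+B+B$ are disjoint. Since $\lambda(c)\ge1/T$, Lemma 1 gives $|\xi_a|\le Te^{L|B|+1}$ and $E(\xi_a^2\mid\mathcal A_{a-1})\le Te^{3L|B|+2}$. By Lemma 6, the inequality

$$\Big|\frac1m\sum_{a=1}^m\big(\xi_a-E(\xi_a\mid\mathcal A_{a-1})\big)\Big|\le\varepsilon_n\tag{12}$$

fails with probability at most $2\exp\big(-m\varepsilon_n^2/(6Te^{3L|B|+2})\big)$. We have $m\varepsilon_n^2/T\ge\ell^{-2}e^{\ell/(2u)}$ and $|B|\le\ell/u^2$. So this probability is at most $e^{-\ell^3}$ for $n$ large.

Also $|\mathcal C|\le(2T)^{|B|}\le e^{\ell^2}$. With one function $W$ for each $\nu$, the inequality (12) thus holds for all $c$ and all $\nu\le\tau$ with probability at least $1-e^{-\ell^2}$. We work on this event, for the functions $W$ specified below.

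*Initial estimate.* Take $W=1$. Let $\epsilon_0$ be the largest oscillation of $\log f$ on a cell of the initial grid. By $H_2$ and $H_3$,

$$\epsilon_0\le C2^{-b\ell^{1/4}}+L\sum_{|j|>\ell^{1/(2N)}}w_j^b=o(\ell^{-5}).$$

Let $c$ be the cell of $\omega=(y,x)$, and let $c^\circ$ be obtained from $c$ by removing the restriction on coordinate $0$. Conditioning first on $X_{i_a}$, we find that $m^{-1}\sum_aE(\xi_a\mid\mathcal A_{a-1})$ is within a factor $e^{\epsilon_0}$ of $\chi(x)f(\omega)$, where

$$\chi(x)=\frac1{m\lambda(c^\circ)}\sum_aP(\theta_{i_a}Y\in c^\circ\mid\mathcal A_{a-1})\ge e^{-L|B|}.$$

Since $\varepsilon_ne^{L|B|}=o(\ell^{-5})$, the bound (12) shows that $\mathcal N(\omega)>0$ and that, uniformly in $\omega$,

$$\log\mathcal N(\omega)=\log\big(m\lambda(c)\chi(x)\big)+\log f(\omega)+o(\ell^{-5}).$$

The operator $D_0$ removes the first term. Hence $\|\widehat g_0-g\|\le\ell^{-5}$ for $n$ large.

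*Contraction.* Put $e_\nu=\|\widehat g_\nu-g\|$ and $\psi=\widehat g_{\nu-1}$, and suppose that $e_{\nu-1}\le\ell^{-5}$. The function $\Delta=\log\pi_B[g]-\log\pi_B[\psi]$ satisfies

$$\|\Delta\|\le2|B|e_{\nu-1}\le1,\qquad D_0\Delta=g-\psi .$$

The second identity holds because $M_0g=M_0\psi=0$, and all terms of $G_B$ except the first are free of coordinate $0$. We take $W=1/\pi_B[\psi]$ on the event $\{e_{\nu-1}\le\ell^{-5}\}\in\mathcal A_0$, and $W=0$ otherwise.

By Lemma 1, the conditional mean of the $i$th term of (3), given the sites outside $i+B$, is $M_B(K_ce^\Delta)(\theta_iY)$. We have $M_BK_c=0$, $M_B|K_c|\le2$ and $|e^\Delta-1-\Delta|\le\Delta^2$. Moreover,

$$M_B(K_c\Delta)=M_B\big(\mathbf 1_cD_0\Delta\big)/\lambda(c)=M_B(\mathbf 1_cg)/\lambda(c)-\langle\psi\rangle_c .$$

Let $\psi^*\in\mathcal S$ satisfy $\|g-\psi^*\|=a_n$. Since $\psi^*$ depends only on the coordinates in $B$, the function $M_B(\mathbf 1_cg)/\lambda(c)$ is within $a_n$ of $\langle\psi^*\rangle_c$. The conditional mean is therefore within $a_n+8|B|^2e_{\nu-1}^2$ of $\langle\psi^*-\psi\rangle_c$. For $i=i_a$, this remains true after conditioning on $\mathcal A_{a-1}$.

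Now $K_c=\mathbf 1_c/\lambda(c)-\mathbf 1_{c^\circ}/\lambda(c^\circ)$, with $c^\circ\in\mathcal C$. Two applications of (12) give

$$\max_c|z_\nu(c)-\langle\psi^*\rangle_c|\le a_n+2\varepsilon_n+8|B|^2e_{\nu-1}^2 .\tag{13}$$

By the definition of $\widehat g_\nu$, the quantity $\max_c|\langle\widehat g_\nu-\psi^*\rangle_c|$ is at most twice the right side of (13).

The difference $\widehat g_\nu-\psi^*$ is a sum of step functions on admissible grids $k^1,\dots,k^{2J}$. Dyadic partitions are nested, so $\Pi_k\Pi_{k'}=\Pi_{\min(k,k')}$, with the minimum taken coordinatewise. Hence these projections commute, and
$$\prod_{a=1}^{2J}(\mathrm{Id}-\Pi_{k^a})(\widehat g_\nu-\psi^*)=0.$$
Expanding the product writes $\widehat g_\nu-\psi^*$ as a signed sum of fewer than $4^J\le\ell^2$ of its projections on admissible grids. Thus $\|\widehat g_\nu-\psi^*\|\le\ell^2\max_c|\langle\widehat g_\nu-\psi^*\rangle_c|$, and for $n$ large

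$$e_\nu\le7\ell^2(a_n+\varepsilon_n)+16\ell^4e_{\nu-1}^2\le7\ell^2(a_n+\varepsilon_n)+\tfrac12e_{\nu-1}.$$

By Lemma 2, $14\ell^2(a_n+\varepsilon_n)\le\ell^{-5}$ for $n$ large. So $e_\nu\le\ell^{-5}$ and the induction continues. Finally, $e_\tau\le14\ell^2(a_n+\varepsilon_n)+2^{-\tau}$, and $2^{-\tau}\le\varepsilon_n$. $\square$

*Proof of Lemma* 4. Put

$$U(y,x')=\delta\,(y-\tfrac12)\,\sigma_{c(x')}Z(x'),\qquad V=\sum_{i\in Q}U\circ\theta_{-i}.$$

The function $U$ depends only on the coordinates in $Q$. It is continuous, because $\zeta$ vanishes at the integers. Lemma 7, applied to its translates, gives a stationary law $P_\sigma$ with $f=e^V/M_0e^V$. For $\sigma=0$ we take $\lambda$. Since $\|V\|\le|Q|\delta\to0$, hypothesis $H_1$ holds for $n$ large.

Moving a coordinate $j\in Q'$ by $z$ changes $U$ by at most $2\pi\delta|Q|^2\min(1,k_j|z|)$. Hence

$$[U]_j\le C|Q|^2e^{-b\eta t}e^{-b\Phi_Q(j)} .$$

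This also holds for $j=0$, because $[U]_0\le\delta$ and $\Phi_Q(0)<t$. In $U\circ\theta_{-i}$, the coordinate $j$ of $U$ sits at lag $j-i$, and $\Phi(j-i)\le\Phi_Q(j)$. Therefore

$$|V(\omega)-V(\omega')|\le C|Q|^4e^{-b\eta t}\sup_j\big(w_j|\omega_j-\omega'_j|\big)^b .$$

The factor in front tends to $0$, and $\log f$ satisfies the same bound with twice this factor. So $H_2$ holds for every $r$ when $n$ is large.

*Proof of* (i). We have $f=1+D_0V+O(|Q|^2\delta^2)$. Let $i\in Q'$, and regard $U\circ\theta_{-i}$ as a function of $y$. On each interval where $\lfloor k_iy+\beta_i\rfloor$ is constant, it equals $\zeta(k_iy+\beta_i)$ times a constant of modulus at most $\delta$. Complete periods contribute zero to its integral. Its integral over any subinterval of $[0,1]$ is thus at most $2\delta/k_i\le2\delta e^{-\eta t}$ in modulus.

Only the term $i=0$ remains at first order, and

$$F^{x'}(\alpha)=\alpha-\delta'\sigma_{c(x')}Z(x')+O\big(|Q|\delta e^{-\eta t}+|Q|^2\delta^2\big).$$

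The remainder is $o(\delta)$, and $f=1+o(1)$ uniformly. This gives (i).

*Proof of* (ii). Order the sites of $A$. The conditional density of $Y_i$ given the preceding sites is a conditional expectation of $f^{X_i}$. By the chain rule, the chi-square bound and Jensen's inequality, the divergence is at most $|A|\,E_\sigma M_0\big((f-1)^2\big)$.

Since $|f-1|\le C(|V|+M_0|V|)$, we have $M_0\big((f-1)^2\big)\le CM_0(V^2)$. By $H_1$ and stationarity,

$$E_\sigma M_0(V^2)\le e^LE_\sigma V^2\le e^L|Q|^2E_\sigma U^2\le e^L|Q|^2\delta^2E_\sigma\sigma_{c(X_0)}^2 .\qquad\square$$

*Proof of Lemma* 5. The middle inequality is an inclusion of events. By Lemma 1, the larger event has probability at most
$$(2e^L)^{|V_t|}e^{t-S(t)},$$
and $|V_t|+t=o(S(t))$.

For the lower bound, put $t'=(1+\eta)t$. Consider the event that $w_j|Y_j-x_j|\le e^{-t'}$ for all $j\in V_{t'}$. By Lemma 1, its probability is at least $e^{-L|V_{t'}|-S(t')}$. On this event, by $H_3$ and for $t$ large,
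$$d(X_0,x)\le\sum_j\min(w_j,e^{-t'})<e^{-t}.$$
We conclude by (6), since $\eta$ is arbitrary. $\square$

*Proof of Proposition* 1. For a small $\epsilon>0$, apply Lemma 7 to the pair interactions $\epsilon|i-j|^{-N-1}w_{i-j}^b\,\omega_i^b\omega_j^b$. Then $f^x(y)$ is proportional to $\exp(y^b\chi(x))$, where

$$\chi(x)=\epsilon\sum_{j\ne0}|j|^{-N-1}(w_jx_j)^b .$$

We have $0\le\chi\le C\epsilon$ and $|\chi(x)-\chi(x')|\le C\epsilon\,d(x,x')^b$. So the law belongs to $\mathcal P$ when $\epsilon$ is small. Moreover,

$$F^x(\alpha)=\alpha-\frac{\alpha(1-\alpha^b)}{b+1}\chi(x)+O(\chi(x)^2).$$

Hence $q_\alpha(\mathbf 0)=\alpha$ and, for $\epsilon$ small, $q_\alpha(x)-\alpha\ge\chi(x)/C$ for all $x$.

Put $t=(1+\eta/2)s_n$. By convexity, $S(t)\ge(1+\eta/2)\ell$. By Lemma 5 and a union bound, with probability tending to one, every $i\in I_n$ has a lag $j\in V_t$ with $w_jY_{i+j}\ge e^{-t}$. On that event,
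$$\chi(X_i)\ge C^{-1}t^{-(N+1)/\gamma}e^{-bt}\qquad\text{for all }i\in I_n,$$
which proves the proposition. $\square$
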